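\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ox}{\bar x}
\newcommand{\oy}{\bar y}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\tto}{\rightrightarrows}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\by}{\mathbf{y}}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\haus}{haus}
\DeclareMathOperator{\dist}{dist}

\title{Sharp coderivative Leibniz rules for expected-integral mappings\\ that are Lipschitzian in the mean}
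\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate the limiting coderivative of the expected-integral multifunction
\[
\E_\Phi(x):=\int_T\Phi_t(x)\,d\mu,\qquad \Phi\colon T\times\R^n\tto\R^m .
\]
On the nonatomic part of the measure, the known pointwise Leibniz rule requires the mappings $\Phi_t$ to be Lipschitzian on a common ball with an integrable constant. We show that it suffices to bound their difference quotients after integration, and we determine how much integrability is needed. For continuous compact-valued integrands, a bound in $L^p$ guarantees the rule if and only if $p>\max\{1,n-1\}$. We also find the exact threshold in the Orlicz scale. For integrands that are outer Lipschitzian almost everywhere, a bound in $L^1$ gives the rule in every dimension up to an explicit singular term, which vanishes under uniform integrability. This yields a second-order Leibniz rule for every convex integrand on a nonatomic space whose expectation is of class $\mathcal C^{1,1}$.

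\medskip\noindent
{\bf Keywords} Stochastic programming $\cdot$ Coderivatives $\cdot$ Integral multifunctions $\cdot$ Leibniz rules $\cdot$ Second-order subdifferentials

\smallskip\noindent
{\bf Mathematics Subject Classification} 49J53, 49J52, 90C15, 28B20, 46E35
\end{abstract}

\section{Introduction}\label{sec:intro}

Optimality and stability conditions in {\em stochastic programming} rest on rules for generalized differentiation under the integral sign. For set-valued data, the object to be differentiated is the {\em expected-integral multifunction}
\begin{equation}\label{E}
\E_\Phi(x):=\int_T\Phi_t(x)\,d\mu,
\end{equation}
where $\Phi\colon T\times\R^n\tto\R^m$ is a set-valued normal integrand on a complete finite measure space $(T,\mathcal A,\mu)$. Let $\mathcal S_\Phi(x,y)$ be the set of integrable selections of $t\mapsto\Phi_t(x)$ whose integral is $y$. The main theorem of Mordukhovich and P\'erez-Aros \cite[Theorem~5.4]{mp} is the {\em coderivative Leibniz rule}
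\begin{equation}\label{rule}
D^*\E_\Phi(\ox,\oy)(y^*)\subset\bigcup_{\by\in\mathcal S_\Phi(\ox,\oy)}\int_TD^*\Phi_t\big(\ox,\by(t)\big)(y^*)\,d\mu,\qquad y^*\in\R^m .
\end{equation}
It assumes integrable boundedness near $\ox$, convex values on the nonatomic part of $\mu$, inner semicompactness of $\mathcal S_\Phi$, and the {\em integrable quasi-Lipschitzian property}. The same rule underlies the sensitivity analysis in \cite{mp2}.

By \cite[Theorem~4.8]{mp}, on a nonatomic space the last assumption means that
\begin{equation}\label{dom}
\haus\big(\Phi_t(x),\Phi_t(x')\big)\le\ell(t)\|x-x'\|\quad\text{for a.e. }t\text{ and all }x,x'\in U,
\end{equation}
with an integrable $\ell$ and a ball $U$ around $\ox$ that does not depend on $t$. The subdifferential Leibniz rules in \cite[Theorem~2.7.2]{clarke}, \cite[Lemma~6.18]{m06} and \cite{ms} use the same domination. Correa, Hantoute and P\'erez-Aros \cite{chp} treat non-Lipschitzian functions by dominating the subgradients on a common ball up to a cone. Condition \eqref{dom} excludes every singularity whose location moves with $t$ through $\ox$. It thus excludes $\Phi_t(x)=\{y\mid\|y\|^2\le|x-t|\}$, and also the subdifferential of $|x-t|$, which arises in median estimation.

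The goal of this paper is to replace \eqref{dom} by a bound {\em in the mean}, such as
\begin{equation}\label{Lp}
\Big(\int_T\haus\big(\Phi_t(x),\Phi_t(x')\big)^p\,d\mu\Big)^{1/p}\le L\|x-x'\|\quad\text{for all }x,x'\in U,
\end{equation}
and to find out when this is possible. For a nonatomic measure and a compact-valued integrand that is integrably bounded at $\ox$, the results are as follows.
\begin{itemize}
\item If the mappings $\Phi_t$ are continuous, then \eqref{Lp} implies \eqref{rule} for $p>\max\{1,n-1\}$. The implication {\em fails} for every other $p\ge1$, already for real-valued integrands. Thus mean-square Lipschitz continuity suffices on $\R^2$ but not on $\R^3$.
\item If the $p$-th power is replaced by a Young function $\theta$, the necessary and sufficient condition is that $\theta$ be superlinear and, for $n\ge3$, that $\int_1^\infty(s/\theta(s))^{1/(n-2)}ds<\infty$. Every such class, taken with an integrable weight, contains all integrands satisfying \eqref{dom}.
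\item If $\Phi_t$ is outer Lipschitzian at almost every point, then \eqref{Lp} with $p=1$ implies \eqref{rule} up to an explicit {\em singular term}, for every $n$. Jumps are allowed here. The term vanishes when the difference quotients are uniformly integrable.
\end{itemize}
The version for general measure spaces, Theorem~\ref{main}, contains \cite[Theorem~5.4]{mp}. Its proof uses neither convex values nor inner semicompactness, but the subject here is the Lipschitzian hypothesis. To our knowledge, the threshold is new even for subdifferentials of real-valued integrands.

The proof in \cite{mp} differentiates $\Phi_t$ at auxiliary points that vary with $t$, and \eqref{Lp} gives no control at such points. We instead differentiate the Hamiltonians of all the $\Phi_t$ at a common generic point. Several known ideas enter. The Hamiltonian inclusion and the gradient formula are due to Clarke \cite{clarke}. As in \cite{m06,mp}, limits are taken by a multidimensional Fatou lemma. Uniform integrability of difference quotients is the classical condition for ordinary differentiation of expectations \cite{gl}, and corrections for jumps are known in piecewise smooth models \cite{ur}. Control of Sobolev functions on the boundaries of small cubes for $p>n-1$ goes back to Goffman and Ziemer \cite{gz}. The integral condition on $\theta$ is that of Calder\'on \cite{cal} in dimension $n-1$, which also governs differentiability of open Orlicz--Sobolev mappings \cite{krss}. We show that it decides whether weak gradients must be limiting subgradients, and thereby whether \eqref{rule} holds.

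Section~\ref{sec:prelim} collects the quoted results, and Section~\ref{sec:lip} introduces the Lipschitzian properties in the mean. Section~\ref{sec:grad} turns approximate gradients into subgradients and coderivatives. The Leibniz rules are proved in Section~\ref{sec:rules} and their sharpness in Section~\ref{sec:sharp}. Section~\ref{sec:second} treats second-order subdifferentials, and Section~\ref{sec:concl} lists open questions.

We follow the notation of \cite{m06,rw}. The closed unit ball is $\B$, the Pompeiu--Hausdorff distance is $\haus$, and $e_1,\dots,e_n$ is the standard basis of $\R^n$. We put $\alpha^+:=\max\{\alpha,0\}$. Boldface letters denote functions on $T$. In Euclidean spaces, ``a.e.'' refers to Lebesgue measure.

\section{Preliminaries from Generalized Differentiation and Integration}\label{sec:prelim}

Let $\widehat N$ and $N$ denote the regular and limiting normal cones. The {\em limiting coderivative} of a closed-graph mapping $F\colon\R^n\tto\R^m$ at $(x,y)\in\gph F$ is
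\[
D^*F(x,y)(y^*):=\big\{x^*\;\big|\;(x^*,-y^*)\in N\big((x,y);\gph F\big)\big\},
\]
and the {\em regular coderivative} $\widehat D^*F$ is defined by using $\widehat N$. The set of all $(x,y,y^*,x^*)$ with $x^*\in D^*F(x,y)(y^*)$ is closed. Every limiting normal is a limit of proximal normals at nearby points. If $F$ is $\ell$-Lipschitzian near $x$ with respect to $\haus$, then $\|x^*\|\le\ell\|y^*\|$ for all $x^*\in D^*F(x,y)(y^*)$. We write $\widehat\partial f$ and $\partial f$ for the regular and limiting subdifferentials. For a continuous real-valued $f$ we have $\partial f(x)=D^*f(x)(1)$; see \cite[Theorem~1.80]{m06}.

\begin{proposition}[\bf coderivative sum rule; {\cite[Theorem~10.41]{rw}}]\label{sum}
Let $F_1,\dots,F_k$ be closed-graph and locally bounded around $\ox$, let $F:=\sum_iF_i$, and let $\oy\in F(\ox)$. Suppose that, whenever $y_i\in F_i(\ox)$ and $\sum_iy_i=\oy$, the only vectors $x_i^*\in D^*F_i(\ox,y_i)(0)$ with $\sum_ix_i^*=0$ are $x_i^*=0$. Then $D^*F(\ox,\oy)(y^*)$ lies in the union, over all such $(y_i)$, of the sets $\sum_iD^*F_i(\ox,y_i)(y^*)$.
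\end{proposition}

Clarke's generalized gradient $\partial_CH$ of a locally Lipschitzian function $H$ has closed graph, and its support function is the generalized directional derivative $H^\circ$. For every null set $Z$ we have the {\em gradient formula} \cite[Theorem~2.5.1]{clarke}
\begin{equation}\label{gradf}
\partial_CH(\bar z)=\operatorname{co}\big\{\lim\nabla H(z_k)\;\big|\;z_k\to\bar z,\ z_k\notin Z,\ H\text{ is differentiable at }z_k\big\}.
\end{equation}

A mapping $\Phi\colon T\times\R^n\tto\R^m$ is a {\em set-valued normal integrand} if each $\gph\Phi_t$ is closed and $\gph\Phi\in\mathcal A\otimes\mathcal B(\R^{n+m})$. Then $t\mapsto\gph D^*\Phi_t$ is graph measurable \cite[Proposition~3.2]{mp}. The {\em Hamiltonian}
\[
h_t(x,v):=\inf\big\{\la v,y\ra\;\big|\;y\in\Phi_t(x)\big\}
\]
is jointly measurable in $(t,x,v)$. Indeed, it is the infimum over $R\in\mathbb N$ of the normal integrands obtained by adding the constraint $\|y\|\le R$; see \cite[Proposition~14.47]{rw}. Integrals of multifunctions are Aumann integrals, i.e., sets of integrals of integrable selections.

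\begin{proposition}[\bf integration in finite dimensions]\label{int}
On a finite measure space the following hold.

{\bf(i)} If the measure is nonatomic, the integral of any multifunction into $\R^k$ is convex \cite[Section~D.II.4]{hil}.

{\bf(ii)} If $\{\mathbf z_j\}\subset L^1(T,\R^k)$ is uniformly integrable and $\int_T\mathbf z_j\,d\mu\to z$, then there is $\mathbf z\in L^1(T,\R^k)$ with integral $z$ such that $\mathbf z(t)$ is a cluster point of $\{\mathbf z_j(t)\}$ for a.e.\ $t$ \cite{art}.

{\bf(iii)} Every bounded sequence in $L^1(T,\R^k)$ has a subsequence $\{\mathbf z_j\}$ for which there are disjoint sets $B_j\in\mathcal A$ such that $\{\mathbf z_j1_{T\setminus B_j}\}$ is uniformly integrable \cite[Section~5.2]{ak}.
\end{proposition}

By (ii), the integral of an integrably bounded closed-valued multifunction is compact. We write $T=T_{na}\cup T_{pa}$, where $\mu$ is nonatomic on $T_{na}$ and $T_{pa}$ is a countable disjoint union of atoms. On each atom, $\gph\Phi_t$ is a.e.\ constant.

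Finally, we use the following facts from \cite[Sections~6.1 and 6.6]{eg}. A function $f$ of locally bounded variation has an approximate gradient $\nabla f$ a.e., and locally it agrees with a $\mathcal C^1$ function outside a set of arbitrarily small measure. Approximate gradients of two functions agree a.e.\ on the set where the functions agree. If $f\in W^{1,1}_{\rm loc}$, then $\nabla f$ is the weak gradient, and for a.e.\ $x$ the functions
\[
z\mapsto\big[f(x+rz)-f(x)-r\la\nabla f(x),z\ra\big]/r
\]
tend to zero in $W^{1,1}_{\rm loc}(\R^n)$ as $r\downarrow0$.

\section{Lipschitzian Properties in the Mean}\label{sec:lip}

Given a set-valued normal integrand $\Phi$ and a point $\ox$, put
\[
\kappa(t):=\sup\big\{\|y\|\;\big|\;y\in\Phi_t(\ox)\big\},\qquad q_{x,x'}(t):=\frac{\haus(\Phi_t(x),\Phi_t(x'))}{\|x-x'\|}\quad(x\ne x').
\]
A {\em Young function} is a convex function $\theta\colon[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. Note that $\theta(s)/s$ is nondecreasing. We call $\theta$ {\em superlinear} if $\theta(s)/s\to\infty$ as $s\to\infty$.

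\begin{definition}[\bf Lipschitzian properties in the mean]\label{mean}
{\bf(i)} $\Phi$ is {\em Lipschitzian in the mean} around $\ox$ if $\kappa$ is integrable and there is an open ball $U$ centered at $\ox$ such that, for a.e.\ $t$, all the sets $\Phi_t(x)$ with $x\in U$ are nonempty and compact, and
\[
L:=\sup_{x\ne x'\in U}\int_Tq_{x,x'}\,d\mu<\infty .
\]
Its {\em concentration modulus} at $\ox$ is then
\[
\chi:=\lim_{M\to\infty}\ \limsup_{x,x'\to\ox,\ x\ne x'}\int_T(q_{x,x'}-M)^+\,d\mu\in[0,L].
\]

{\bf(ii)} $\Phi$ is {\em $\theta$-Lipschitzian in the mean} around $\ox$ if, in addition, there is a strictly positive $\ell\in L^1(T)$ such that
\begin{equation}\label{theta}
\sup_{x\ne x'\in U}\int_T\ell\,\theta(q_{x,x'}/\ell)\,d\mu<\infty .
\end{equation}

{\bf(iii)} A Young function $\theta$ is {\em admissible in dimension $n$} if it is superlinear and, in the case $n\ge3$,
\begin{equation}\label{cald}
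\int_1^\infty\Big(\frac s{\theta(s)}\Big)^{1/(n-2)}ds<\infty .
\end{equation}
\end{definition}

Since $s\le1+\theta(s)/\theta(1)$, condition \eqref{theta} implies $L<\infty$. For $\theta(s)=s^p$ and $\ell\equiv1$ it is \eqref{Lp}. This $\theta$ is admissible exactly when $p>\max\{1,n-1\}$.

A mapping $F$ is {\em outer Lipschitzian} at $x$ if $F(z)\subset F(x)+c\|z-x\|\B$ for some $c\ge0$ and all $z$ near $x$. We work under either of two hypotheses. In both, $\eta\colon T\to(0,\infty)$ is some measurable function and $U_t:=\{x\in U\mid\|x-\ox\|<\eta(t)\}$.
\begin{itemize}
\item[\bf(H1)] $\Phi$ is $\theta$-Lipschitzian in the mean around $\ox$ for some $\theta$ admissible in dimension $n$, and for a.e.\ $t$ the mapping $\Phi_t$ is continuous on $U_t$ with respect to $\haus$.
\item[\bf(H2)] $\Phi$ is Lipschitzian in the mean around $\ox$, and for a.e.\ $t$ the mapping $\Phi_t$ is outer Lipschitzian at a.e.\ point of $U_t$.
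\end{itemize}
No integrability is asked of the pointwise constants in (H2).

\begin{proposition}[\bf relationships between Lipschitzian properties]\label{rel}
{\bf(i)} If $\Phi$ is $\theta$-Lipschitzian in the mean with a superlinear $\theta$, then $\chi=0$.

{\bf(ii)} If $\ox\in\operatorname{dom}\E_\Phi$, $\kappa$ is integrable, and \eqref{dom} holds with an integrable $\ell$, then both {\rm(H1)} and {\rm(H2)} hold. In {\rm(H1)}, every admissible $\theta$ can be used.
\end{proposition}

\begin{proof}
For $K>0$, distinguishing the cases $q\le K\ell$ and $q>K\ell$ gives
\[
(q-M)^+\le(K\ell-M)^++\frac K{\theta(K)}\,\ell\,\theta(q/\ell).
\]
Integrate, and let first $M\to\infty$ and then $K\to\infty$ to get (i). In (ii) we may take $\ell>0$, and then the integrals in \eqref{theta} do not exceed $\theta(1)\|\ell\|_1$. The other requirements are immediate.
\end{proof}

\begin{example}[\bf a moving singularity]
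Let $T=[-1,1]$ with Lebesgue measure, $\ox=0\in\R$, and $\Phi_t(x):=\{y\in\R^m\mid\|y\|^2\le|x-t|\}$. Condition \eqref{dom} fails on every ball $U$ around $0$, since $\Phi_t$ is not Lipschitzian on $U$ when $t\in U$. On the other hand, $q_{x,x'}(t)$ is at most the average of $\frac12|z-t|^{-1/2}$ over $z$ between $x$ and $x'$. Jensen's inequality gives \eqref{Lp} for all $p<2$, so (H1) holds.
\end{example}

To describe the singular term, let $[\alpha]_M$ be the projection of $\alpha\in\R$ onto $[-M,M]$, and put $\rho_M(\alpha):=\alpha-[\alpha]_M$. Consider the difference quotients
\[
\Delta^e_s(t,x,v):=\frac{h_t(x+se,v)-h_t(x,v)}s,\qquad e\in\R^n,\ s>0 .
\]
From $|h_t(x,v)-h_t(x',v)|\le\|v\|\haus(\Phi_t(x),\Phi_t(x'))$ we get
\begin{equation}\label{delta}
|\Delta_s^e|\le\|v\|\,\|e\|\,q_{x+se,x},\qquad\int_T|\Delta_s^e-\Delta_s^{e'}|\,d\mu\le L\|v\|\,\|e-e'\|
\end{equation}
whenever the points involved lie in $U$.

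\begin{definition}[\bf singular term]\label{sing}
Let $\Phi$ be Lipschitzian in the mean around $\ox$. For $y^*\in\R^m$ put
\begin{align*}
\sigma(y^*;e)&:=\liminf_{M\to\infty}\ \limsup_{(x,v)\to(\ox,y^*),\ s\downarrow0}\ \int_T\rho_M\big(\Delta_s^e(t,x,v)\big)\,d\mu,\\
\Sigma(y^*)&:=\big\{w^*\in\R^n\;\big|\;\la w^*,e\ra\le\sigma(y^*;e)\text{ for all }e\in\R^n\big\}.
\end{align*}
\end{definition}

The set $\Sigma(y^*)$ is closed and convex. The function $\rho_M$ is $1$-Lipschitzian, and $|\rho_M(\alpha)|=(|\alpha|-M)^+$. Hence \eqref{delta} shows that $\sigma(y^*;\cdot)$ is Lipschitzian and that $|\sigma(y^*;e)|\le\chi\|y^*\|\,\|e\|$. Consequently
\begin{equation}\label{sigma}
\Sigma(y^*)\subset\chi\|y^*\|\B,\qquad\text{and}\qquad\Sigma(y^*)=\{0\}\ \text{ if }\chi=0 .
\end{equation}

\section{Approximate Gradients as Subgradients and Coderivatives}\label{sec:grad}

A bound in the mean yields derivatives of $h_t(\cdot,v)$ only in a weak sense. The first lemma shows when these derivatives are subgradients. It is the only place in the positive results where the dimension matters.

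\begin{lemma}[\bf approximate gradients as subgradients]\label{approx}
Let $G\subset\R^n$ be open, and let $f\colon G\to\R$ be a Borel function of locally bounded variation.

{\bf(i)} For each $e\in\R^n$ we have $[f(\cdot+se)-f]/s\to\la\nabla f,e\ra$ in measure on compact subsets of $G$ as $s\downarrow0$.

{\bf(ii)} $\nabla f(x)\in\widehat\partial f(x)$ at almost every point $x$ where $\liminf_{z\to x}\frac{f(z)-f(x)}{\|z-x\|}>-\infty$.

{\bf(iii)} Suppose that $f$ is continuous, $f\in W^{1,1}_{\rm loc}(G)$, and $\theta(\|\nabla f\|)\in L^1_{\rm loc}(G)$ for some $\theta$ admissible in dimension $n$. Then $\nabla f(x)\in\partial f(x)$ for a.e.\ $x\in G$.
\end{lemma}

\begin{proof}
(i) Near the compact set, choose $g\in\mathcal C^1$ equal to $f$ outside a set of measure less than $\varepsilon$. For small $s$, the difference quotients and the gradients of $f$ and $g$ agree outside a set of measure less than $2\varepsilon$. The assertion holds for $g$, and $\varepsilon$ is arbitrary.

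(ii) Each point in question belongs, for some $k\in\mathbb N$, to the set
\[
G_k:=\big\{x\in G\;\big|\;f(z)\ge f(x)-k\|z-x\|\text{ whenever }z\in G,\ \|z-x\|<1/k\big\}.
\]
Cover $G_k$ by countably many open balls $O\subset G$ of diameter less than $1/k$, each meeting $G_k$. On such a ball, the function $g(x):=\inf_{z\in O}\{f(z)+k\|z-x\|\}$ is finite and Lipschitzian. Moreover, $g\le f$ on $O$ and $g=f$ on $G_k\cap O$. At a.e.\ point $x$ of $\{g=f\}$, the function $g$ is differentiable and $\nabla g(x)=\nabla f(x)$. Since $g$ touches $f$ from below at $x$, this vector belongs to $\widehat\partial f(x)$.

(iii) If $n=1$, then $f$ is locally absolutely continuous and so is differentiable a.e. Let $d:=n-1\ge1$, and let $P$ be a $d$-dimensional cube with side length in $[2,4]$. We claim that every continuous $w\in W^{1,1}(P)$ satisfies, for all $M\ge1$,
\begin{equation}\label{osc}
\max_P|w|\le C\Big[\int_P|w|+M^{1-1/d}\Big(\int_P\|\nabla w\|\Big)^{1/d}+\tau(M)\Big(\int_P\theta(\|\nabla w\|)\Big)^{1/d}\Big],
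\end{equation}
where $C=C(d)$ and $\tau(M)\to0$ as $M\to\infty$. For $d=1$ this is clear with $\tau=0$.

Let $d\ge2$. By \cite[Lemma~7.16]{gt}, for a.e.\ $z\in P$ the value $w(z)$ differs from the mean of $w$ by at most $C\int_P\|\nabla w(z')\|\,\|z-z'\|^{1-d}dz'$. The integral of $\|z-\cdot\|^{1-d}$ over a set of measure $\alpha$ is at most $C\alpha^{1/d}$. So this difference is at most $C\int_0^\infty\nu(s)^{1/d}ds$, where $\nu(s)$ is the measure of $\{\|\nabla w\|>s\}$. By H\"older's inequality, the integral over $[0,M]$ is at most $M^{1-1/d}(\int_P\|\nabla w\|)^{1/d}$, and
\[
\int_M^\infty\nu(s)^{1/d}ds\le\tau(M)\Big(\int_0^\infty\nu(s)\frac{\theta(s)}s\,ds\Big)^{1/d},\qquad\tau(M):=\Big(\int_M^\infty\Big(\frac s{\theta(s)}\Big)^{\frac1{d-1}}ds\Big)^{1-\frac1d}.
\]
Since $\int_0^\alpha\theta(s)s^{-1}ds\le\theta(\alpha)$, the integral containing $\nu(s)\theta(s)/s$ is at most $\int_P\theta(\|\nabla w\|)$. Finally, $\tau(M)\to0$ by \eqref{cald}. This proves \eqref{osc}.

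Now put $Q_s:=[-s,s]^n$, $a:=\nabla f(x)$, and
\[
w_r(z):=\frac{f(x+rz)-f(x)-r\la a,z\ra}{2r},\qquad z\in Q_2 .
\]
For a.e.\ $x$ we have $\alpha_r:=\int_{Q_2}(|w_r|+\|\nabla w_r\|)\to0$ as $r\downarrow0$. By convexity,
\[
\theta(\|\nabla w_r(z)\|)\le\tfrac12\theta(\|\nabla f(x+rz)\|)+\tfrac12\theta(\|a\|).
\]
Hence $\beta_r:=\int_{Q_2}\theta(\|\nabla w_r\|)$ stays bounded if $x$ is a Lebesgue point of $\theta(\|\nabla f\|)$. Fix an $x$ with both properties.

For a.e.\ $s\in(1,2)$, the restriction of $w_r$ to each face of $Q_s$ is of class $W^{1,1}$, and its gradient is the tangential part of $\nabla w_r$. By Fubini's theorem and Chebyshev's inequality, we can choose such an $s=s_r$ with
\[
\int_{\partial Q_{s_r}}\big(|w_r|+\|\nabla w_r\|\big)\le3\alpha_r,\qquad\int_{\partial Q_{s_r}}\theta(\|\nabla w_r\|)\le3\beta_r .
\]
Apply \eqref{osc} to each face, and let first $r\downarrow0$ and then $M\to\infty$. This gives $\delta_r:=\max_{\partial Q_{s_r}}|w_r|\to0$.

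The continuous function $w_r+(\delta_r+r)\|\cdot\|^2$ is positive on $\partial Q_{s_r}$ and vanishes at the origin. It therefore attains its minimum over $Q_{s_r}$ at an interior point $z_r$. Fermat's rule yields
\[
a-4(\delta_r+r)z_r\in\widehat\partial f(x+rz_r).
\]
Letting $r\downarrow0$ and using the continuity of $f$, we obtain $a\in\partial f(x)$.
\end{proof}

\begin{lemma}[\bf subgradients of the Hamiltonian]\label{marg}
Let $F$ be a closed-graph mapping with nonempty compact values near $x$, and let $f(z):=\min_{y\in F(z)}\la v,y\ra$. Suppose that $b$ is the unique minimizer for $z=x$. Then $\widehat\partial f(x)\subset D^*F(x,b)(v)$. If $F$ is continuous near $x$ with respect to $\haus$, then also $\partial f(x)\subset D^*F(x,b)(v)$.
\end{lemma}

\begin{proof}
Let $z$ be near $x$, let $a\in\widehat\partial f(z)$, and let $y$ be any minimizer at $z$. For $(z',y')\in\gph F$ we have
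\[
\la v,y'-y\ra\ge f(z')-f(z)\ge\la a,z'-z\ra-o(\|z'-z\|).
\]
Thus $a\in\widehat D^*F(z,y)(v)$, which gives the first assertion. If $F$ is continuous and $z_k\to x$, then minimizers at $z_k$ converge to $b$. The second assertion follows by passing to the limit.
\end{proof}

\begin{proposition}[\bf coderivatives at a common generic point]\label{generic}
Assume {\rm(H1)} or {\rm(H2)}. Let $U'$ be the ball concentric with $U$ of half its radius, and let $V\subset\R^m$ be an open ball. There are numbers $s_j\downarrow0$, a null set $Z\subset U'\times V$, and measurable mappings $a$ and $b$ on $T\times U'\times V$ with the following property. For every $(x,v)\in(U'\times V)\setminus Z$ and a.e.\ $t\in T$, the values $a=a(t,x,v)$ and $b=b(t,x,v)$ satisfy:

{\bf(i)} $b\in\Phi_t(x)$ and $\la v,b\ra=h_t(x,v)$.

{\bf(ii)} $\Delta^e_{s_j}(t,x,v)\to\la a,e\ra$ for every $e\in\mathbb Q^n$.

{\bf(iii)} $a\in D^*\Phi_t(x,b)(v)$ if $x\in U_t$.
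\end{proposition}

\begin{proof}
Discard the null set of those $t$ for which $\Phi_t$ fails to have nonempty compact values on $U$. Let $U''$ be the concentric ball with three quarters of the radius of $U$. Fix $v\in V\setminus\{0\}$ and put $f_t:=h_t(\cdot,v)$. We have $\int_T|f_t(x)|\,d\mu\le\|v\|(\|\kappa\|_1+L\|x-\ox\|)$. Together with \eqref{delta}, Tonelli's theorem, and Fatou's lemma, this gives
\[
\int_T\liminf_{k\to\infty}\int_{U''}\Big(|f_t(x)|+\sum_{i=1}^n|\Delta^{e_i}_{1/k}(t,x,v)|\Big)dx\,d\mu<\infty .
\]
So for a.e.\ $t$, the function $f_t$ is integrable on $U''$ and a subsequence of its difference quotients is bounded in $L^1(U'')$. Hence $f_t$ has bounded variation on $U''$.

Under (H2), the condition in Lemma~\ref{approx}(ii) holds wherever $\Phi_t$ is outer Lipschitzian. Thus for a.e.\ $t$,
\begin{equation}\label{sub2}
\nabla f_t(x)\in\widehat\partial f_t(x)\quad\text{for a.e. }x\in U''\cap U_t .
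\end{equation}
Under (H1), we obtain in the same way from \eqref{theta} that
\[
\int_T\ell(t)\liminf_{k\to\infty}\sum_{i=1}^n\int_{U''}\theta\Big(\frac{|\Delta^{e_i}_{1/k}(t,x,v)|}{\|v\|\ell(t)}\Big)dx\,d\mu<\infty .
\]
Take $t$ for which the lower limit is finite. Since $\theta$ is superlinear, the theorems of de la Vall\'ee Poussin and Dunford--Pettis give a subsequence of the quotients that converges weakly in $L^1(U'')$. The limits are the distributional derivatives $\partial_if_t$. By weak lower semicontinuity, each $\theta(|\partial_if_t|/(\|v\|\ell(t)))$ is integrable on $U''$. By convexity of $\theta$, Lemma~\ref{approx}(iii) applies to $f_t/(n\|v\|\ell(t))$ on $U''\cap U_t$. Thus for a.e.\ $t$,
\begin{equation}\label{sub1}
\nabla f_t(x)\in\partial f_t(x)\quad\text{for a.e. }x\in U''\cap U_t .
\end{equation}

Next we construct jointly measurable versions. For each $v\ne0$ and a.e.\ $t$, Lemma~\ref{approx}(i) shows that $\Delta^e_s(t,\cdot,v)\to\la\nabla f_t,e\ra$ in measure on $U'$. Applying dominated convergence to $\min\{1,|\Delta_s^e-\Delta_{s'}^e|\}$, we see that $\Delta_s^e$ is Cauchy in measure on $T\times U'\times V$ as $s\downarrow0$. A diagonal argument gives $s_j\downarrow0$ such that $\Delta^e_{s_j}$ converges a.e.\ on this product for every $e\in\mathbb Q^n$. Define the $i$-th component of $a$ as $\lim_j\Delta^{e_i}_{s_j}$ where this limit exists in $\R$, and as $0$ elsewhere. Then for a.e.\ $v$, a.e.\ $t$, and a.e.\ $x$ we have $a(t,x,v)=\nabla f_t(x)$, and (ii) holds.

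The function $h_t(x,\cdot)$ is finite and concave. It is thus differentiable at a.e.\ $v$, and there its gradient is the unique minimizer of $\la v,\cdot\ra$ over $\Phi_t(x)$. The set $W$ of triples $(t,x,v)$ at which it is differentiable is measurable, being described by equality of the one-sided partial derivatives. By Fubini's theorem, $W$ has full measure. Put $b:=\nabla_vh_t(x,v)$ on $W$ and $b:=0$ elsewhere. Then (i) holds on $W$.

By Lemma~\ref{marg} and either \eqref{sub2} or \eqref{sub1}, property (iii) holds for a.e.\ $v$, a.e.\ $t$, and a.e.\ $x$. The sets where (ii) or (iii) fails are measurable in the product, the latter by graph measurability of $t\mapsto\gph D^*\Phi_t$. They are therefore null. A last application of Fubini's theorem gives $Z$.
\end{proof}

\section{Coderivative Leibniz Rules}\label{sec:rules}

We begin with the Hamiltonian inclusion for convex-valued mappings. It is classical (see \cite[Section~3.2]{clarke}), and we give a short proof of the form needed.

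\begin{lemma}[\bf Hamiltonian inclusion]\label{ham}
Let $F$ be Lipschitzian near $\ox$ with nonempty compact convex values, and put $H(x,v):=\min_{y\in F(x)}\la v,y\ra$. If $x^*\in D^*F(\ox,\oy)(y^*)$, then $(x^*,\oy)\in\partial_CH(\ox,y^*)$.
\end{lemma}

\begin{proof}
The function $H$ is locally Lipschitzian, and $\partial_CH$ has closed graph. So we may assume that $(x^*,-y^*)$ is a proximal normal. Then there is $\gamma>0$ such that
\[
\la x^*,x-\ox\ra-\la y^*,y-\oy\ra\le\gamma\big(\|x-\ox\|^2+\|y-\oy\|^2\big)\quad\text{for }x\text{ near }\ox\text{ and }y\in F(x).
\]
By convexity, $\oy$ minimizes $\la y^*,\cdot\ra$ over $F(\ox)$. Given $(u,w)$ and a small $s>0$, let $y_s$ minimize $\la y^*+sw,y\ra+\frac\gamma2\|y-\oy\|^2$ over $F(\ox+su)$. For $s=0$ the unique minimizer is $\oy$, so $y_s\to\oy$ by continuity of $F$. Put $p_s:=y^*+\gamma(y_s-\oy)$, so that $p_s\to y^*$. Since $F(\ox+su)$ is convex, $y_s$ also minimizes $\la p_s+sw,\cdot\ra$ over this set. Therefore
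\begin{align*}
H(\ox+su,p_s+sw)-H(\ox,p_s)&\ge s\la w,y_s\ra+\la y^*,y_s-\oy\ra+\gamma\|y_s-\oy\|^2\\
&\ge s\la w,y_s\ra+s\la x^*,u\ra-\gamma s^2\|u\|^2 .
\end{align*}
Dividing by $s$ and letting $s\downarrow0$ gives $H^\circ((\ox,y^*);(u,w))\ge\la x^*,u\ra+\la\oy,w\ra$, as required.
\end{proof}

\begin{theorem}[\bf coderivative Leibniz rule on nonatomic spaces]\label{na}
Let $\mu$ be nonatomic, and let the set-valued normal integrand $\Phi$ satisfy {\rm(H1)} or {\rm(H2)}. Then $\E_\Phi$ is Lipschitzian near $\ox$ with nonempty compact convex values. For all $\oy\in\E_\Phi(\ox)$ and $y^*\in\R^m$ we have
\begin{equation}\label{rule+}
D^*\E_\Phi(\ox,\oy)(y^*)\subset\bigcup_{\by\in\mathcal S_\Phi(\ox,\oy)}\int_TD^*\Phi_t\big(\ox,\by(t)\big)(y^*)\,d\mu+\Sigma(y^*).
\end{equation}
In particular, \eqref{rule} holds under {\rm(H1)}, and it holds under {\rm(H2)} if $\chi=0$.
\end{theorem}

\begin{proof}
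For each $x\in U$, the multifunction $t\mapsto\Phi_t(x)$ is bounded by the integrable function $\kappa+\haus(\Phi_t(x),\Phi_t(\ox))$. Thus $\E_\Phi(x)$ is nonempty, compact, and convex. Measurable selection of nearest points and of minimizers gives
\[
\haus\big(\E_\Phi(x),\E_\Phi(x')\big)\le L\|x-x'\|,\qquad H(x,v):=\min_{y\in\E_\Phi(x)}\la v,y\ra=\int_Th_t(x,v)\,d\mu .
\]
Fix $y^*$ and define
\begin{gather*}
\Gamma(t):=\big\{(u^*,y)\;\big|\;y\in\Phi_t(\ox),\ u^*\in D^*\Phi_t(\ox,y)(y^*)\big\},\\
\Omega:=\int_T\Gamma(t)\,d\mu+\big(\Sigma(y^*)\times\{0\}\big).
\end{gather*}
A vector $x^*$ lies in the right-hand side of \eqref{rule+} exactly when $(x^*,\oy)\in\Omega$. By Lemma~\ref{ham}, it suffices to show that $\partial_CH(\ox,y^*)\subset\Omega$.

The set $\Omega$ is convex by Proposition~\ref{int}(i). Apply Proposition~\ref{generic} with a ball $V$ containing $y^*$. By \eqref{gradf}, it remains to prove that $(\xi,\zeta)\in\Omega$ whenever
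\[
(\xi,\zeta)=\lim_{k\to\infty}\nabla H(x_k,v_k),\qquad(x_k,v_k)\to(\ox,y^*),\qquad(x_k,v_k)\in(U'\times V)\setminus Z .
\]
Put $\ba_k:=a(\cdot,x_k,v_k)$ and $\bb_k:=b(\cdot,x_k,v_k)$.

\smallskip
{\em Step 1: the integrable part.} By Proposition~\ref{generic}(i), the vector $\int_T\bb_k\,d\mu$ minimizes $\la v_k,\cdot\ra$ over $\E_\Phi(x_k)$. It is thus a supergradient of $H(x_k,\cdot)$ at $v_k$, and so it equals $\nabla_vH(x_k,v_k)$. We have
\[
\|\bb_k(t)\|\le\kappa(t)+\haus\big(\Phi_t(x_k),\Phi_t(\ox)\big),
\]
and the last term tends to zero in $L^1$. Hence $\{\bb_k\}$ is uniformly integrable.

Proposition~\ref{generic}(ii), estimate \eqref{delta}, and Fatou's lemma give $\|\ba_k\|_1\le nL\|v_k\|$. By Proposition~\ref{int}(iii), after passing to a subsequence there are disjoint sets $B_k$ such that the functions $\tilde\ba_k:=\ba_k1_{T\setminus B_k}$ are uniformly integrable. We may also assume that their integrals converge. Proposition~\ref{int}(ii) provides an integrable pair $(\ba,\by)$ such that $(\ba(t),\by(t))$ is a cluster point of $\{(\tilde\ba_k(t),\bb_k(t))\}$ for a.e.\ $t$, and
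\[
\int_T\ba\,d\mu=\lim_{k\to\infty}\int_T\tilde\ba_k\,d\mu,\qquad\int_T\by\,d\mu=\zeta .
\]
For each $t$ and all large $k$ we have $t\notin B_k$ and $x_k\in U_t$. Proposition~\ref{generic}(iii) and the closedness of the graphs of $\Phi_t$ and $D^*\Phi_t$ now yield $(\ba(t),\by(t))\in\Gamma(t)$ for a.e.\ $t$.

\smallskip
{\em Step 2: the singular part.} We show that $w^*:=\xi-\int_T\ba\,d\mu$ belongs to $\Sigma(y^*)$. Fix $e\in\mathbb Q^n$ and $M>0$. Proposition~\ref{generic}(ii) and bounded convergence give
\begin{align*}
\la\nabla_xH(x_k,v_k),e\ra&=\lim_{j\to\infty}\int_T\Delta^e_{s_j}(t,x_k,v_k)\,d\mu\\
&=\int_T\big[\la\ba_k,e\ra\big]_M\,d\mu+\lim_{j\to\infty}\int_T\rho_M\big(\Delta^e_{s_j}(t,x_k,v_k)\big)\,d\mu .
\end{align*}
Furthermore,
\[
\Big|\int_T\big[\la\ba_k,e\ra\big]_M\,d\mu-\int_T\la\tilde\ba_k,e\ra\,d\mu\Big|\le M\mu(B_k)+\varepsilon_M,\qquad\varepsilon_M:=\sup_k\int_T\big(|\la\tilde\ba_k,e\ra|-M\big)^+d\mu .
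\]
Here $\mu(B_k)\to0$ by disjointness, and $\varepsilon_M\to0$ by uniform integrability. Letting $k\to\infty$, we arrive at
\[
\la w^*,e\ra\le\varepsilon_M+\limsup_{(x,v)\to(\ox,y^*),\ s\downarrow0}\int_T\rho_M\big(\Delta_s^e(t,x,v)\big)\,d\mu .
\]
Taking the lower limit as $M\to\infty$ gives $\la w^*,e\ra\le\sigma(y^*;e)$. This extends to all $e\in\R^n$ by continuity of $\sigma(y^*;\cdot)$. Thus $(\xi,\zeta)\in\Omega$, which proves \eqref{rule+}. The last assertion follows from \eqref{sigma} and Proposition~\ref{rel}(i).
\end{proof}

To pass to general measure spaces, we impose the following condition on the atoms. It is void when $\mu$ is nonatomic.
\begin{itemize}
\item[\bf(A)] There is a union $T_0$ of finitely many atoms, possibly none, with these properties. On $T_1:=T_{pa}\setminus T_0$, the function $\kappa$ is integrable and \eqref{dom} holds with an integrable $\ell$. For a.e.\ $t\in T_0$, the mapping $\Phi_t$ is locally bounded around $\ox$. For every $\by\in\mathcal S_\Phi(\ox,\oy)$, the only measurable selection of $t\mapsto D^*\Phi_t(\ox,\by(t))(0)$ on $T_0$ with zero integral is the zero function.
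\end{itemize}

\begin{theorem}[\bf coderivative Leibniz rule on general measure spaces]\label{main}
Let $\Phi$ be a set-valued normal integrand on a complete finite measure space, and let $(\ox,\oy)\in\gph\E_\Phi$. Assume that {\rm(A)} holds and that the restriction of $\Phi$ to $T_{na}$ satisfies {\rm(H1)} or {\rm(H2)}. Let $\chi$ and $\Sigma$ be computed for this restriction. Then \eqref{rule+} holds for every $y^*\in\R^m$. In particular, \eqref{rule} holds under {\rm(H1)}, and it holds under {\rm(H2)} if $\chi=0$.
\end{theorem}

\begin{proof}
For an atom $A$, let $\Phi_A$ be the a.e.\ value of $\Phi_t$ on $A$, and put $F_A:=\mu(A)\Phi_A$. A linear change of variables gives
\[
D^*F_A\big(\ox,\mu(A)y\big)(y^*)=\mu(A)\,D^*\Phi_A(\ox,y)(y^*).
\]
Let $\E_1$ and $\E_{na}$ be the integrals of $\Phi$ over $T_1$ and $T_{na}$. Both are Lipschitzian near $\ox$ with compact values.

We first verify \eqref{rule} for $\E_1$. Let $A_1,A_2,\dots$ be the atoms of $T_1$, and let $\kappa_j$ and $\ell_j$ be the values of $\kappa$ and $\ell$ on $A_j$. Write $\E_1=F_{A_1}+\dots+F_{A_N}+R_N$. The tail $R_N$ has compact values and Lipschitz constant $\sum_{j>N}\mu(A_j)\ell_j$, and $R_N(\ox)\subset\sum_{j>N}\mu(A_j)\kappa_j\B$. Given $x^*\in D^*\E_1(\ox,y)(y^*)$, Proposition~\ref{sum} provides $y_{jN}\in\Phi_{A_j}(\ox)$ and $x^*_{jN}\in D^*\Phi_{A_j}(\ox,y_{jN})(y^*)$ with
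\[
\sum_{j\le N}\mu(A_j)\,(x^*_{jN},y_{jN})\to(x^*,y)\quad\text{as }N\to\infty .
\]
We have $\|y_{jN}\|\le\kappa_j$ and $\|x^*_{jN}\|\le\ell_j\|y^*\|$. A diagonal subsequence and dominated convergence give the required selections on $T_1$.

Now apply Proposition~\ref{sum} to $\E_\Phi=\E_{na}+\E_1+\sum_{A\subset T_0}F_A$. Every decomposition of $\oy$ along this sum comes from some $\by\in\mathcal S_\Phi(\ox,\oy)$. The coderivatives of $\E_{na}$ and $\E_1$ at $0$ reduce to $\{0\}$. Hence (A) gives the qualification condition. We apply Theorem~\ref{na} to $\E_{na}$ and the preceding paragraph to $\E_1$, and then join the selections obtained on $T_{na}$, $T_1$, and $T_0$. This proves \eqref{rule+}.
\end{proof}

\begin{remark}[\bf the quasi-Lipschitzian case]
Theorem~\ref{main} contains \cite[Theorem~5.4]{mp}. There one assumes that $\Phi_t(x)\subset\kappa_0(t)\B$ near $\ox$ with an integrable $\kappa_0$. One also assumes that for each $\bar\by\in\mathcal S_\Phi(\ox,\oy)$ there are $\eta_0>0$ and an integrable $\ell$ such that $\ell(t)$ bounds the norm of $D^*\Phi_t(\mathbf x(t),\by(t))$ a.e., for all selections $\by(t)\in\Phi_t(\mathbf x(t))$ with $\|\mathbf x-\ox\|_\infty\le\eta_0$ and $\|\by-\bar\by\|_1\le\eta_0$.

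On $T_{na}$ this gives \eqref{dom} by \cite[Theorem~4.8]{mp}, and hence (H1) by Proposition~\ref{rel}. Fix one $\bar\by$, and let $T_0$ be the union of the finitely many atoms $A$ with $2\int_A\kappa_0\,d\mu>\eta_0$. On any other atom, $\bar\by$ can be changed to an arbitrary value without leaving the $L^1$-ball. So the coderivative bound holds there at all points of the graph over a common ball around $\ox$, and \cite[Theorem~4.4]{mp} gives \eqref{dom} on $T_1$. On $T_0$ we have $D^*\Phi_t(\ox,\by(t))(0)=\{0\}$ for every $\by\in\mathcal S_\Phi(\ox,\oy)$. Thus (A) holds.
\end{remark}

\begin{corollary}[\bf subdifferential Leibniz rule]\label{scalar}
Let $\mu$ be nonatomic, and let $\varphi\colon T\times\R^n\to\R$ be measurable in $t$ and continuous in $x$, with $\varphi(\cdot,\ox)$ integrable. Suppose that $\|\varphi(\cdot,x)-\varphi(\cdot,x')\|_p\le L\|x-x'\|$ for all $x,x'$ near $\ox$ and some $p>\max\{1,n-1\}$. Then $\E_\varphi(x):=\int_T\varphi_t(x)\,d\mu$ satisfies
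\[
\partial\E_\varphi(\ox)\subset\int_T\partial\varphi_t(\ox)\,d\mu .
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{na} to $\Phi_t(x):=\{\varphi_t(x)\}$ with $y^*=1$.
\end{proof}

\section{Sharpness of the Integrability Condition}\label{sec:sharp}

We now show that admissibility of $\theta$ is necessary. For $n\ge3$, the counterexample is a continuous function whose graph is cut by a dense tree of thin valleys that become ever steeper. The first lemma provides their cross-sections.

\begin{lemma}[\bf thin profiles]\label{profile}
Let $n\ge3$, and suppose that the integral in \eqref{cald} diverges. Given $N>0$ and $\varepsilon\in(0,1)$, there are $R\in(0,\varepsilon)$ and a bounded, nonincreasing, left-continuous function $g\colon[0,\infty)\to[N,\infty)$ such that $\int_0^Rg\ge1$ and
\[
\int_{\{\dist(z,S)\le R\}}\theta\big(g(\dist(z,S))\big)\,dz\le\varepsilon
\]
for every segment $S\subset\R^n$ of length at most $\sqrt n$.
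\end{lemma}

\begin{proof}
Put $d:=n-1$ and $\beta_j:=(2^j/\theta(2^j))^{1/(d-1)}$. This sequence is nonincreasing, and $\sum_{j\ge0}2^j\beta_j=\infty$ by assumption. Fix $J\ge0$ with $2^J\ge N$. For $K>J$ put
\[
\Lambda:=\sum_{j=J}^K2^j\beta_j,\qquad r_j:=\frac{2\beta_j}\Lambda,\qquad R:=r_J .
\]
Let $g(r):=\max\{2^j\mid J\le j\le K,\ r\le r_j\}$ for $r\le R$, and let $g(r):=2^J$ for $r>R$. Then $g\ge\frac12\sum_{j=J}^K2^j1_{[0,r_j]}$, and so $\int_0^Rg\ge\frac12\sum_j2^jr_j=1$.

For $r\le1$, the $r$-neighborhood of $S$ has measure at most $C_nr^d$. Hence, if $R\le1$, the integral in question is at most
\[
C_n\sum_{j=J}^K\theta(2^j)r_j^d=C_n\Big(\frac2\Lambda\Big)^d\sum_{j=J}^K2^j\beta_j=C_n2^d\Lambda^{1-d}.
\]
Both this number and $R$ tend to zero as $K\to\infty$.
\end{proof}

\begin{theorem}[\bf necessity of admissibility]\label{sharp}
Let $\theta$ be a Young function that is not admissible in dimension $n$, and let $T:=[0,1]^n$ with Lebesgue measure. Then there is a continuous function $f\colon\R^n\to\R$ such that $\Phi_t(x):=\{f(x+t)\}$ is $\theta$-Lipschitzian in the mean around $\ox=0$, with $\ell\equiv1$, while \eqref{rule} fails for $y^*=1$.
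\end{theorem}

\begin{proof}
{\em Case 1: $\theta$ is not superlinear.} Then $\theta(s)\le Cs$. Let $\psi$ be the Cantor function, extended to $\R$ by $\psi(s+1)=\psi(s)+1$, and put $f(z):=\psi(z_1)$. Then $\E_\Phi(x)=\{x_1+\frac12\}$. By monotonicity, $\int_T|f(x+t)-f(x'+t)|\,dt=|x_1-x_1'|$, so \eqref{theta} holds. For a.e.\ $t$, the mapping $\Phi_t$ is constant near $0$. Thus the left-hand side of \eqref{rule} is $\{e_1\}$ and the right-hand side is $\{0\}$.

\smallskip
{\em Case 2: $n\ge3$ and the integral in \eqref{cald} diverges.} We proceed in three steps.

\smallskip
{\em Step 1: construction.} For $k\ge0$, let $\mathcal D_k:=2^{-k}(\mathbb Z^n+(\frac12,\dots,\frac12))$ be the set of centers of the dyadic cubes of side $2^{-k}$. For $k\ge1$ and $c\in\mathcal D_k$, let $c^+\in\mathcal D_{k-1}$ be the center of the parent cube. We call $S=[c,c^+]$ a {\em segment of level $k$}. Its length is $\sqrt n\,2^{-k-1}$, and there are $2^{kn}$ such segments modulo $\mathbb Z^n$.

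Put $\alpha_k:=2^{-k/2}$. Let $\lambda_S$ be the affine function on $S$ with $\lambda_S(c)=\alpha_k$ and $\lambda_S(c^+)=\alpha_{k-1}$. Its slope
\[
N_k:=2(\sqrt2-1)\,2^{k/2}/\sqrt n
\]
increases to infinity with $k$. Take $R_k$ and $g_k$ from Lemma~\ref{profile} with $N=N_k$ and $\varepsilon=\varepsilon_k$. Let $W_k$ be the union of the closed $R_k$-neighborhoods of all segments of level $k$; it is a closed set. We choose $\varepsilon_k$ so small that $2^{kn}\varepsilon_k\le2^{-k}$ and that $W_k\cap T$ has measure at most $2^{-k-1}$.

With $\omega_k(r):=\int_0^rg_k$, define for each segment $S$ of level $k$
\[
u_S(z):=\max_{w\in S}\big(\lambda_S(w)-\omega_k(\|z-w\|)\big)^+,\qquad\text{and put}\qquad u:=\sup_Su_S,\quad f:=-u .
\]
Each $u_S$ is Lipschitzian, satisfies $0\le u_S\le\alpha_{k-1}\le1$, and vanishes where $\dist(z,S)\ge R_k$. Let $u^K$ be the maximum of the $u_S$ over the segments of levels at most $K$. This maximum is locally finite, so $u^K$ is Lipschitzian and $\mathbb Z^n$-periodic. Since $0\le u-u^K\le\alpha_K$, the function $u$ is continuous and periodic.

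\smallskip
{\em Step 2: the bound in the mean.} Let $S$ have level $k$. Since $g_k$ is nonincreasing, $u_S$ has Lipschitz constant $g_k(\dist(z,S)-\delta)$ on the ball of radius $\delta<\dist(z,S)$ around $z$. By left continuity, $\|\nabla u_S(z)\|\le g_k(\dist(z,S))$ a.e. Hence $\int_{\R^n}\theta(\|\nabla u_S\|)\le\varepsilon_k$. At a.e.\ point, $\nabla u^K$ equals one of the gradients $\nabla u_S$. By periodicity,
\[
\int_T\theta(\|\nabla u^K\|)\le\sum_{k\ge1}2^{kn}\varepsilon_k\le1 .
\]
Integration along segments, Jensen's inequality, and periodicity give
\[
\int_T\theta\Big(\frac{|u^K(x+t)-u^K(x'+t)|}{\|x-x'\|}\Big)dt\le\int_T\theta(\|\nabla u^K\|)\le1\quad\text{for all }x\ne x' .
\]
Letting $K\to\infty$ proves \eqref{theta}.

\smallskip
{\em Step 3: the coderivatives.} Fix $K\ge1$ and $z\notin W_1\cup\dots\cup W_K$. We claim that there are points $z_i\to z$ with $z_i\ne z$ and
\begin{equation}\label{ascent}
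u(z_i)\ge u(z)+N_K\|z_i-z\| .
\end{equation}
Suppose first that $u(z)=0$. Let $z_i\in\mathcal D_i$ be the center of a closed dyadic cube containing $z$. Then $u(z_i)\ge2^{-i/2}$ and $\|z_i-z\|\le\sqrt n\,2^{-i-1}$, so \eqref{ascent} holds for large $i$.

Suppose next that $u(z)>0$. Since $\alpha_k\to0$, the supremum defining $u(z)$ is attained. Thus $u(z)=\lambda_S(w)-\omega_k(\|z-w\|)$ for some segment $S=[c,c^+]$ of level $k$ and some $w\in S$. Necessarily $k>K$. There are three possibilities.
\begin{itemize}
\item If $w\ne z$, move $z$ toward $w$ and use $g_k\ge N_k$.
\item If $w=z\ne c^+$, move along $S$ toward $c^+$ and use $u\ge\lambda_S$ on $S$.
\item If $w=z=c^+$, then $u(z)=\alpha_{k-1}$. Move along the segment of level $k-1\ge K$ that starts at $c^+$.
\end{itemize}
In each case $u$ grows at a rate of at least $N_K$, which proves \eqref{ascent}.

Now let $(a,-\gamma)$ with $\gamma>0$ be a regular normal to $\gph f$ at $(z,f(z))$. Put $\delta_i:=u(z_i)-u(z)$. Then $\delta_i\to0$, $\delta_i\ge N_K\|z_i-z\|$, and $\la a,z_i-z\ra+\gamma\delta_i\le o(\delta_i)$. Dividing by $\delta_i$ gives $\|a\|\ge\gamma N_K$.

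The set $T\setminus\bigcup_kW_k$ has measure at least $\frac12$. If $t$ belongs to it, then for every $K$ the last estimate holds at all $z$ near $t$. Therefore
\[
D^*\Phi_t\big(0,f(t)\big)(1)=D^*f(t)(1)=\emptyset ,
\]
and the right-hand side of \eqref{rule} is empty. But $\E_\Phi$ is constant by periodicity, so the left-hand side is $\{0\}$.
\end{proof}

The integrands in Theorem~\ref{sharp} are single-valued, continuous, and uniformly bounded near $\ox$. They satisfy all the assumptions of \cite[Theorem~5.4]{mp} except the Lipschitzian one. Theorems~\ref{na} and \ref{sharp} combine into the following characterization.

\begin{corollary}[\bf exact threshold]
Fix $n$ and a Young function $\theta$. The rule \eqref{rule} holds for all integrands on nonatomic spaces that are continuous in $x\in\R^n$ and $\theta$-Lipschitzian in the mean around $\ox$ if and only if $\theta$ is admissible in dimension $n$. In particular, the range $p>\max\{1,n-1\}$ is exact for \eqref{Lp} and for Corollary~\ref{scalar}.
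\end{corollary}

\begin{remark}[\bf sharpness of the other conditions]
{\bf(i)} The integrand of Case~1 satisfies (H2) with $\chi\le L\le1$, and the two sides of \eqref{rule} are at distance $1$. So the radius $\chi\|y^*\|$ in \eqref{sigma} cannot be replaced by $c\chi\|y^*\|$ with $c<1$.

{\bf(ii)} For $n\ge2$, continuity cannot be dropped from (H1), even if $q_{x,x'}=0$ a.e. Define the segments and the functions $\lambda_S$ as in Step~1. Put $u_0:=\sup_S\lambda_S1_S$ and $\Phi_t(x):=[-u_0(x+t),0]$. The function $u_0$ is upper semicontinuous and vanishes a.e. Thus $\Phi_t$ has closed graph, and for each $x$ we have $\Phi_t(x)=\{0\}$ for a.e.\ $t$. Regular normals $(a,-\gamma)$ with $\gamma>0$ can occur only at the lower endpoints of these intervals. The argument of Step~3, with $R_k=0$, shows that $D^*\Phi_t(0,0)(1)=\emptyset$ whenever $t$ lies on no segment. Hence \eqref{rule} fails.
\end{remark}

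\section{Second-Order Subdifferentials of Expected-Integral Functionals}\label{sec:second}

The {\em second-order subdifferential} of a function $\varphi$ is $\partial^2\varphi(x,y):=D^*(\partial\varphi)(x,y)$, where $y$ is omitted if $\partial\varphi(x)$ is a singleton. On a nonatomic space, the second-order Leibniz rule of \cite[Theorem~7.5]{mp} requires \eqref{dom} for $\Phi_t=\partial\varphi_t$. For convex integrands this excludes kinks near $\ox$. The next result needs only smoothness of the expectation $\E_\varphi(x)=\int_T\varphi_t(x)\,d\mu$.

\begin{theorem}[\bf second-order Leibniz rule for convex integrands]\label{second}
Let $\mu$ be nonatomic, and let $\varphi$ be a proper convex normal integrand such that $\varphi(\cdot,x)$ is integrable for every $x$ in an open ball $U$ centered at $\ox$. Suppose that $\E_\varphi$ is differentiable on $U$ with a Lipschitzian gradient. Then $\Phi_t:=\partial\varphi_t$ satisfies {\rm(H2)}, and for every $y^*\in\R^n$ we have
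\begin{equation}\label{2nd}
\partial^2\E_\varphi(\ox)(y^*)\subset\int_T\partial^2\varphi_t(\ox)(y^*)\,d\mu+\Sigma(y^*).
\end{equation}
Every $w^*\in\Sigma(y^*)$ satisfies $\la w^*,y^*\ra\ge0$. If $\Phi$ satisfies \eqref{Lp} for some $p>1$, then $\Sigma(y^*)=\{0\}$, whatever the dimension.
\end{theorem}

\begin{proof}
For a.e.\ $t$, the convex function $\varphi_t$ is finite on a countable dense subset of $U$, and hence on $U$. So $\Phi$ is a set-valued normal integrand (see \cite[Proposition~3.2]{mp}) with nonempty compact values on $U$. By convexity, the values and subgradients of $\varphi_t$ on a compact subset of $U$ are bounded in terms of finitely many values of $\varphi_t$. They are therefore bounded by an integrable function.

Dominated convergence gives $\E_\varphi'(x;e)=\int_T\varphi_t'(x;e)\,d\mu$ for $x\in U$. Hence the nonnegative function $\varphi_t'(x;e_i)+\varphi_t'(x;-e_i)$ has zero integral for each $i$. Thus, for every fixed $x\in U$, the function $\varphi_t$ is differentiable at $x$ for a.e.\ $t$. It follows that $\E_\Phi(x)=\{\nabla\E_\varphi(x)\}$, and that $t\mapsto\nabla\varphi_t(\ox)$ is the only element of $\mathcal S_\Phi(\ox,\nabla\E_\varphi(\ox))$.

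Let $L_0$ be a Lipschitz constant of $\nabla\E_\varphi$, and let $\varphi_t^\varepsilon$ be a standard mollification of $\varphi_t$. Its Hessian is positive semidefinite, so the norm of the Hessian is at most its trace. On a smaller ball, Fubini's theorem gives
\[
\int_T\|\nabla^2\varphi^\varepsilon_t(x)\|\,d\mu\le\operatorname{tr}\nabla^2(\E_\varphi)^\varepsilon(x)\le nL_0 .
\]
Integrating along the segment $[x,x']$ yields $\int_T\|\nabla\varphi_t^\varepsilon(x)-\nabla\varphi_t^\varepsilon(x')\|\,d\mu\le nL_0\|x-x'\|$. We have $\nabla\varphi_t^\varepsilon(x)\to\nabla\varphi_t(x)$ wherever $\varphi_t$ is differentiable. Fatou's lemma now shows that $\Phi$ is Lipschitzian in the mean with $L\le nL_0$.

By the Alexandrov--Mignot theorem \cite[Theorems~13.2 and 13.51]{rw}, for a.e.\ $x\in U$ there is a matrix $A$ with
\[
\partial\varphi_t(z)\subset\nabla\varphi_t(x)+A(z-x)+o(\|z-x\|)\B .
\]
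So $\Phi_t$ is outer Lipschitzian a.e., and (H2) holds. Theorem~\ref{na} gives \eqref{2nd}.

Monotonicity of $\partial\varphi_t$ yields $\Delta_s^{-v}(t,x,v)\le0$ for a.e.\ $t$. By \eqref{delta},
\[
\int_T\rho_M\big(\Delta_s^{-y^*}(t,x,v)\big)\,d\mu\le L\|v\|\,\|v-y^*\| .
\]
Therefore $\sigma(y^*;-y^*)\le0$, which gives $\la w^*,y^*\ra\ge0$. The last assertion follows from Proposition~\ref{rel}(i) and \eqref{sigma}.
\end{proof}

\begin{example}[\bf the median]
Let $T=[-1,1]$, let $\mu$ have a continuous density $g$, and let $\varphi_t(x):=|x-t|$ and $\ox=0$. Then $\E_\varphi''=2g$ near $0$, whereas $\partial^2\varphi_t(0)(y^*)=\{0\}$ for all $t\ne0$. So the rule without a singular term fails if $g(0)>0$.

As a function of $t$, the quotient $\Delta^e_s(t,x,v)$ equals $2v\operatorname{sign}(e)/s$ between $x$ and $x+se$, and it vanishes a.e.\ elsewhere. Hence $\sigma(y^*;e)=2g(0)y^*e$ and $\Sigma(y^*)=\{2g(0)y^*\}$. Thus \eqref{2nd} holds as an equality, and the whole curvature is carried by the singular term.
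\end{example}

\section{Concluding Remarks}\label{sec:concl}

On the nonatomic part of the measure, the coderivative Leibniz rule does not need an integrable Lipschitz constant. For continuous integrands, the admissible bounds in the mean are completely described in the Orlicz scale, and they depend on the dimension of the decision variable. For integrands that are outer Lipschitzian almost everywhere, the dimension plays no role, and the error in the rule is controlled by the concentration of the difference quotients.

Two questions remain open. First, condition (A) retains summable Lipschitz constants on all but finitely many atoms, and we do not know whether (H1) alone suffices on a space with infinitely many atoms. Second, our integrands have compact values. Extended-real-valued integrands, such as those of \cite{chp}, are therefore not covered, and it would be useful to have a rule that combines their cone conditions with bounds in the mean.

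\end{document}
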